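\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[breakable]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\rseq}{\mathbf{r}}
\newcommand{\Alg}{\mathcal{P}}
\newcommand{\PLRU}{\Alg_{\texttt{LRU}}}
\newcommand{\PFRZ}{\Alg_{\texttt{Freeze}}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Ph}{\mathsf{Ph}}
\newcommand{\Sph}{\mathsf{SPh}}

\title{\sc Tight Deterministic Bounds for Caching with\\ Delayed Hits under Bounded Burstiness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In caching with \emph{delayed hits}, a missed page takes $Z$ time steps to reach a cache of size $k$. Gurushankar, Singer, and Subercaseaux proved that LRU is $O(kZ)$-competitive, which is optimal among deterministic policies. They asked whether the dependence on $Z$ disappears when each page is requested only a few times per \emph{phase} or per \emph{superphase} of their analysis.

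We show that the answer is no for phases and yes for superphases. With at most $b$ requests per page per phase, the optimal deterministic competitive ratio is
\[
\Theta\bigl(\min\{kZ,\;b+\Phi\}\bigr),\qquad\text{where }\ \Phi=\min\bigl\{\sqrt{bkZ},\;b^{1/3}Z^{2/3},\;bZ/k\bigr\},
\]
for all $Z$, $k$, and $b$. For $Z\ge bk^3$ this is $\Theta(\sqrt{bkZ})$, and the lower bound then holds for randomized policies too. The ratio of LRU is $\Theta(\min\{kZ,\,b+\Phi+b^2k/Z\})$, and no deterministic marking policy does asymptotically better, so marking can be suboptimal by a factor of $\Omega(k)$. With at most $b$ requests per page per superphase, the optimal deterministic ratio is $\Theta(\min\{kZ,b\})$.
\end{abstract}

\section{Introduction}

When a backing store is slow compared to the rate of requests, one cache miss can delay many requests, since everyone who asks for the page during its fetch has to wait. The \emph{delayed-hits} model of Atre, Sherry, Wang, and Berger~\cite{ASWB20} captures this with a delay parameter $Z$, the number of time steps that a fetch takes.

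The worst case of this model is well understood. Manohar and Williams~\cite{MW20} proved an $\Omega(kZ)$ lower bound on the competitive ratio of deterministic policies. Gurushankar, Singer, and Subercaseaux~\cite{GSS25} matched it for LRU and all other marking policies. Their analysis cuts the request sequence into the classical \emph{phases}, which have $k$ distinct pages each, and groups these into \emph{superphases}, which last at least $Z$ steps.

In the experiments of~\cite{GSS25}, however, the ratio of LRU does not grow with $Z$. The lower bound of~\cite{MW20} relies on bursts of $Z$ consecutive requests for one page. The authors of~\cite{GSS25} therefore ask whether limiting bursts gives a guarantee independent of $Z$, and they suggest allowing each page at most $k$ requests per phase or superphase.

We study both restrictions, with an arbitrary limit $b$. They behave very differently, because an adversary can end phases cheaply.

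\begin{tcolorbox}[colframe=blue!50!black,colback=blue!10!white,title=Example 1,breakable]
Let $k=1$ and $Z=10001$. Suppose that the cached page $w$ is requested at every odd step, and other pages are requested at the even steps. Each phase then has length one, so no page is repeated within a phase. Even so, a single miss on $w$ costs $10001+9999+\dots+1\approx 2.5\cdot10^7$.

The requests at even steps need not be expensive. Request a new page $c$ at time $t$, and again at the $100$ times $t+9802,\,t+9804,\,\dots,\,t+10000$, just before it arrives. These delayed hits cost $199+197+\dots+1=10000$ together, which is less than the initial miss. By staggering such pages we can fill the even steps at about $200$ per request, or about $10^6$ per $Z$ steps, without ever evicting $w$. We call this stream of requests a \emph{clock}.
\end{tcolorbox}

Our main result is a lower bound built from such clocks, together with a matching policy. Throughout, we write
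\[
\Phi:=\min\bigl\{\sqrt{bkZ},\;b^{1/3}Z^{2/3},\;bZ/k\bigr\}=
\begin{cases}
bZ/k & \text{if } Z\le k^3/b^2,\\
b^{1/3}Z^{2/3} & \text{if } k^3/b^2\le Z\le bk^3,\\
\sqrt{bkZ} & \text{if } Z\ge bk^3.
\end{cases}
\]
Theorems~\ref{thm:lower} and~\ref{thm:upper}, with the $O(kZ)$ bound of~\cite{GSS25}, answer the following questions. All hidden constants are absolute.
\begin{itemize}
\item \emph{``Does a limit per phase remove the dependence on $Z$?''} No. The optimal deterministic ratio is $\Theta(\min\{kZ,b+\Phi\})$. It is unbounded in $Z$ even for $b=1$.
\item \emph{``Does randomization remove it?''} No. For $Z\ge bk^3$, the optimal randomized ratio is also $\Theta(\sqrt{bkZ})$.
\item \emph{``Is LRU still optimal?''} Not always. Under the limit per phase its ratio is $\Theta(\min\{kZ,\,b+\Phi+b^2k/Z\})$, and the lower bound applies to every deterministic marking policy.
\item \emph{``Does a limit per superphase remove the dependence on $Z$?''} Yes. The optimal deterministic ratio is $\Theta(\min\{kZ,b\})$.
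\end{itemize}
Table~\ref{tab:bk} evaluates these bounds in the case proposed in~\cite{GSS25}.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $Z\le k$ & $k\le Z\le k^{8/5}$ & $k^{8/5}\le Z\le k^4$ & $Z\ge k^4$\\
\midrule
Per phase, best policy & $k$ & $k^{1/3}Z^{2/3}$ & $k^{1/3}Z^{2/3}$ & $k\sqrt Z$\\
Per phase, LRU & $kZ$ & $k^3/Z$ & $k^{1/3}Z^{2/3}$ & $k\sqrt Z$\\
Per superphase, best policy & $k$ & $k$ & $k$ & $k$\\
\bottomrule
\end{tabular}
\caption{Deterministic competitive ratios for $b=k$, up to constant factors.}
\label{tab:bk}
\end{table}

\subsection{Background}

\textbf{Classical caching.} For $Z=1$, the optimal ratio is $\Theta(k)$ for deterministic policies~\cite{ST85} and $\Theta(\log k)$ for randomized ones~\cite{FKL+91}. Restricting the input to explain the good practical behavior of LRU is a classical approach. For example, Torng~\cite{Tor98} considers sequences with long phases, and Albers, Favrholdt, and Giel~\cite{AFG05} bound the number of distinct pages in each window. These assumptions enforce repetition, whereas ours limits it.

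\textbf{Delayed hits.} Work after~\cite{GSS25} has obtained the optimal randomized ratio $O(Z\log k)$, even with page weights (\cite{SPAA26}; see the account in~\cite{NT26}), and has extended competitive analysis to distributed caches~\cite{LTC+26}. Keren, Einziger, and Scalosub~\cite{KES26} design practical caches for bursty traffic. To our knowledge, no earlier work determines the competitive ratio under either restriction proposed in~\cite{GSS25}.

\textbf{Ideas that we borrow.} Superphases come from~\cite{GSS25}, as does the observation that a change of phase forces a miss, a delayed hit, or an arrival. From~\cite{MW20} we take the use of a single early request as a prefetch, and the attack on the one page that a deterministic policy lacks. In particular, Lemma~\ref{lem:long} is a truncated form of their construction. A factor of $\sqrt Z$ also appears in the $Z^{3/2}$-type upper bounds of Zhang \emph{et al.}~\cite{ZTL+22}, and we do not claim as new the observation that requests just before an arrival are cheap. Our contribution is to turn it into a lower bound against all online policies, and to show that the resulting deterministic bound is tight.

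\section{Model}

We use the finite-state machine model of~\cite{GSS25}, which we restate in words.

\subsection{Model description}

An instance is a sequence $\rseq=(r_1,\dots,r_T)\in[n]^T$, where the number of pages $n$ is part of the instance. The cache at time $t$ is a set $S^{(t)}$ of $k$ pages, and $S^{(0)}=[k]$. Step $t$ has two parts.
\begin{enumerate}
\item If the request at time $t-Z$ was a miss, then $r_{t-Z}$ \emph{arrives}. The schedule evicts one of the $k+1$ pages of $S^{(t-1)}\cup\{r_{t-Z}\}$, and the others form $S^{(t)}$. If it evicts the arriving page, we say that it \emph{discards} that page. If nothing arrives, then $S^{(t)}=S^{(t-1)}$.
\item If $r_t\in S^{(t)}$, the request is a \emph{hit}, with latency $0$. Otherwise, if the same page was missed at time $t-i$ for some $1\le i<Z$, it is a \emph{delayed hit}, with latency $Z-i$. Otherwise it is a \emph{miss}, with latency $Z$.
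\end{enumerate}
A \emph{non-hit} is a miss or a delayed hit. A page missed at time $t$ is \emph{in flight} at times $t,\dots,t+Z-1$, and its \emph{arrival time} is $t+Z$, even if this exceeds $T$. A page in flight is not in the cache, and the latency of a non-hit is the time remaining until the arrival.

\subsection{Phases and superphases}

The \emph{phases} are obtained by greedily cutting $[T]$ into maximal intervals in which at most $k$ distinct pages are requested. A \emph{superphase} collects consecutive phases until their total length is at least $Z$, and then takes two more phases. The last superphase may be cut short by the end of the sequence. We regard the superphases as time intervals $E_1,\dots,E_m$.

The \emph{tail} of a superphase consists of its last three phases, or all of them if there are fewer. The rest is its \emph{head}. We use three immediate properties:
\begin{itemize}
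\item Every head has length less than $Z$.
\item A phase in a head is not the last phase of $\rseq$, so it has length at least $k$.
\item For $j<m$, the superphase $E_j$ has length at least $Z$ and contains requests for at least $k+1$ distinct pages.
\end{itemize}

\begin{definition}[Bounded burstiness]
$\Ph_b$ is the class of sequences in which every page is requested at most $b$ times in each phase. $\Sph_b$ is defined in the same way with superphases. Thus $\Sph_b\subseteq\Ph_b$.
\end{definition}

\subsection{Policies and competitiveness}

A policy is \emph{online} if its eviction at time $t$ depends only on $r_1,\dots,r_t$ and its random bits. An online policy is \emph{marking} if it never evicts a page that was requested earlier in the current phase. The policy $\PLRU$ evicts, at time $t$, the candidate whose last request before $t$ is oldest, with pages never requested counting as oldest. It is marking, and it is $O(kZ)$-competitive on all sequences~\cite{GSS25}.

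Let $\cost(\rseq,\Alg)$ be the total latency of policy $\Alg$, and let $\cost(\rseq)$ be the least total latency of any schedule. We call $\Alg$ \emph{$c$-competitive} on a class if
\[
\mathbb E[\cost(\rseq,\Alg)]\le c\cdot\cost(\rseq)+c_0
\]
for every $\rseq$ in the class, where $c_0$ depends only on $Z,k,b$. Its \emph{ratio} is the infimum of such $c$. Our lower bounds allow any $c_0$, while Theorem~\ref{thm:upper} has $c_0=0$. Sequences of distinct pages show that every ratio on our classes is at least $1$.

\section{Clock-based lower bound}

\begin{tcolorbox}[colback=green!10!white]
\begin{theorem}\label{thm:lower}
For all integers $Z,k,b\ge1$:
\begin{enumerate}
\item[(a)] On $\Ph_b$, every deterministic online policy has ratio $\Omega(\min\{kZ,\,b+\Phi\})$.
\item[(b)] On $\Ph_b$, every deterministic marking policy has ratio $\Omega(\min\{kZ,\,b+\Phi+b^2k/Z\})$.
\item[(c)] On $\Ph_b$, every randomized online policy has ratio $\Omega(\min\{b,Z\}+\min\{\sqrt{bkZ},Z/k\})$.
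\item[(d)] On $\Sph_b$, every deterministic online policy has ratio $\Omega(\min\{b,kZ\})$, and every randomized one has ratio $\Omega(\min\{b,Z\})$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

\subsection{Proving Theorem~\ref{thm:lower}}

The theorem follows from four lemmas. The first is the main one. Its parameter $a$ is the number of pages that use their full allowance of $b$ requests at any one time.

\begin{lemma}[Clock bound]\label{lem:clock}
Let $a\in[k]$ and $\lambda=ab+(k-a)+1$, and suppose that $Z\ge8\lambda$. On $\Ph_b$, every deterministic online policy has ratio at least
\[
\frac{b}{704}\min\bigl\{a\sqrt{Z/\lambda},\;Z/\lambda\bigr\}.
\]
If $a=k$, the same holds for randomized policies.
\end{lemma}

\begin{lemma}[Short bursts]\label{lem:short}
On $\Sph_b$, every randomized online policy has ratio $\Omega(\min\{b,Z\})$.
\end{lemma}

\begin{lemma}[Long bursts]\label{lem:long}
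On $\Sph_b$, every deterministic online policy has ratio $\Omega(\min\{b,kZ\})$.
\end{lemma}

\begin{lemma}[Marking policies]\label{lem:marking}
If $b\le Z$, every deterministic marking policy has ratio $\Omega(b^2k/Z)$ on $\Ph_b$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemmas~\ref{lem:short} and~\ref{lem:long} give (d). They also apply to the larger class $\Ph_b$.

Put $f(a)=\min\{\sqrt{abZ},Z/a\}$. We claim a lower bound of $\Omega(f(a))$ on $\Ph_b$ for every integer $a\in[k/b,k]$, which holds for randomized policies too when $a=k$. Indeed, $\lambda\le ab+k\le2ab$. If $Z\ge8\lambda$, the claim follows from Lemma~\ref{lem:clock}. Otherwise $f(a)\le Z/a\le\min\{16b,Z\}$, and it follows from Lemma~\ref{lem:short}. The case $a=k$ and Lemma~\ref{lem:short} prove (c).

If $b>Z$, then $\Phi\le b$, and (a) follows from Lemma~\ref{lem:long}. Suppose that $b\le Z$. The two terms of $f$ agree at $a_0=(Z/b)^{1/3}\ge1$. Let $\bar a$ be the point of $[k/b,k]$ closest to $a_0$. Then $f(\bar a)$ equals $\sqrt{bkZ}$ if $a_0>k$, equals $bZ/k$ if $a_0<k/b$, and equals $b^{1/3}Z^{2/3}$ otherwise. Since $\bar a\ge1$, we get $f(\lceil\bar a\rceil)\ge f(\bar a)/2\ge\Phi/2$. Together with Lemma~\ref{lem:short}, this proves (a).

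For $b\le Z$, part (b) follows from (a) and Lemma~\ref{lem:marking}. For $b>Z$, applying Lemma~\ref{lem:marking} to $\Ph_Z\subseteq\Ph_b$ gives $\Omega(kZ)$.
\end{proof}

\subsection{The clock construction}

Fix a deterministic online policy $\Alg$ and parameters as in Lemma~\ref{lem:clock}. Set
\[
q=\lfloor (Z-1)/\lambda\rfloor,\qquad s=\lceil\sqrt q\,\rceil,\qquad h=\min\{\lceil a/2\rceil,s\}.
\]
Then $q\ge7$, and
\begin{equation}\label{eq:params}
q\lambda<Z\le(q+1)\lambda,\qquad s\le q\le s^2\le2q,\qquad h\le a,\qquad h\le k-h+1,\qquad h<\lambda\le Z/8.
\end{equation}
The sequence consists of $N$ \emph{stages}. A stage has $2(q+1)$ \emph{rounds} of $\lambda$ steps each, so it lasts at least $2Z$ steps. Rounds are numbered $0,1,2,\dots$ throughout the sequence.

\paragraph{Rounds.} Each stage has a tuple of \emph{working pages} $(w_1,\dots,w_k)$, initially $(1,\dots,k)$. A round consists of $k+1$ consecutive \emph{columns}. For $i\le k$, column $i$ consists of $b$ requests for $w_i$ if it is \emph{wide}, and one such request otherwise. Column $k+1$ is a single request for a clock page.

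Exactly $a$ columns are wide in each round. To choose them, we look at $\Alg$ at the end of the previous round. We rank the working pages that are in flight by arrival time, latest first, and put the other working pages after them in order of index. The first $a$ pages get the wide columns.

\paragraph{The clock.} There are distinct clock pages $c_j$, $j\in\mathbb Z$, which are never working pages. If $s$ divides $y$, then round $y$ ends with a request for $c_{y/s}$, called its \emph{launch}. Otherwise, round $y$ ends with a request for the unique $c_j$ such that
\[
q-s<y-js\le q.
\]

\paragraph{Changing the working pages.} Let $\tau$ be the first step of a stage other than the first. We call $\tau$ a \emph{boundary}. Take $h$ brand-new pages $x_1,\dots,x_h$, and replace the request at time $\tau-Z-i$ by a request for $x_i$, called its \emph{announcement}. Under every schedule this is a miss, so $x_i$ arrives at time $\tau-i$. Just before step $\tau$, toss $h$ independent fair coins. If coin $i$ shows heads, then $x_i$ replaces $w_i$ in the tuple.

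By \eqref{eq:params}, the windows
\[
J_\tau=[\tau-Z,\;\tau+3Z/4]
\]
are pairwise disjoint and contain no announcements. The construction has the following three properties.

\begin{lemma}\label{lem:valid}
For every outcome of the coins, any interval with $b+1$ requests for one page contains requests for $k+1$ distinct pages. In particular, $\rseq\in\Ph_b$.
\end{lemma}

\begin{lemma}\label{lem:off}
For every outcome of the coins, $\cost(\rseq)\le 11sZN+(q+3)Z$.
\end{lemma}

\begin{lemma}\label{lem:on}
$\mathbb E[\cost(\rseq,\Alg)]\ge (N-1)\,hqbZ/16$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
Letting $N\to\infty$, the three lemmas show that the ratio is at least $hqb/(176s)$. We have $h\ge\min\{a,s\}/2$, $q/s\ge\sqrt{q/2}$, and $q\ge Z/(2\lambda)$. Hence
\[
\frac{hq}{s}\ge\frac12\min\bigl\{a\sqrt{q/2},\,q\bigr\}\ge\frac14\min\bigl\{a\sqrt{Z/\lambda},\,Z/\lambda\bigr\}.
\]
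If $a=k$, all working columns are wide, so the distribution of $\rseq$ does not depend on $\Alg$. The bound then extends to randomized policies by conditioning on their random bits.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
A page is requested at most $b$ times per round. So the interval contains requests for some page $p$ at times $t<t'$ in different rounds.

If $t$ is an announcement for the boundary $\tau$, then $t'\ge\tau$. Thus $[t,t']$ contains a complete round inside $J_\tau$, and that round has $k+1$ distinct pages.

Otherwise, $t$ and $t'$ are in columns with the same index $i$, since a page appears under only one index apart from its announcement. Then $[t,t']$ meets columns $i,\dots,k+1$ of the round of $t$, and columns $1,\dots,i-1$ of the next round. Choose one step of $[t,t']$ in each of these columns. These $k+1$ steps lie within $2\lambda<Z$ steps of each other. They request distinct pages, because ordinary requests under different indices are for different pages, and an announced page has no other request within $Z$ steps of its announcement.
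\end{proof}

\subsection{Optimal policy upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:off}]
Consider the schedule that discards every clock page. When $x_i$ arrives, it evicts $w_i$ if coin $i$ will show heads, and discards $x_i$ otherwise. These arrivals occur in the last $h$ steps of a stage. None of $w_1,\dots,w_h$ is requested in those steps, because columns $h+1,\dots,k+1$ occupy at least $k-h+1\ge h$ steps. So all requests are hits except announcements and clock requests. The announcements cost at most $hZN\le sZN$.

Consider a page $c_j$ with $j\ge0$ whose launch was not replaced by an announcement. The launch is its first request, and hence a miss. Its other requests are in rounds $js+q-i$ with $0\le i<s$. Such a request comes $(q-i)\lambda<Z$ steps after the launch, so it is a delayed hit with latency $Z-(q-i)\lambda\le(i+1)\lambda$. The total cost of $c_j$ is therefore at most $Z+s^2\lambda\le3Z$. There are at most $2(q+1)N/s+1\le3sN+1$ such pages.

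The $h<\lambda$ consecutive announcements for a boundary replace at most one launch. The affected page has at most $s$ other requests, which cost at most $sZ$. Finally, pages $c_j$ with $j<0$ appear only in the first $q$ rounds, and cost at most $qZ$ in total. The sum of all these costs is at most
\[
sZN+3Z(3sN+1)+sZN+qZ=11sZN+(q+3)Z.\qedhere
\]
\end{proof}

\subsection{Online policy lower bound}

A policy may miss a page on purpose, so that the page arrives just after the coins are revealed. For this reason we count latency on both sides of each boundary.

\begin{proof}[Proof of Lemma~\ref{lem:on}]
Fix a boundary $\tau$ and condition on the coins of all earlier boundaries. This determines the requests and the behavior of $\Alg$ through time $\tau-1$. Among the $k$ old working pages and $x_1,\dots,x_h$, fix $h$ pages that are not in $S^{(\tau-1)}$. Let $Y$ consist of those among them that are working pages in the new stage. Each qualifies with probability at least $1/2$, so $\mathbb E|Y|\ge h/2$.

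We claim that every $p\in Y$ is missed at some time $t_p\in[\tau-Z,\tau+\lambda-1]$, and is a working page from $t_p$ until the end of the new stage. There are two cases.
\begin{itemize}
\item If $p$ is in flight at time $\tau-1$, it was missed in $[\tau-Z,\tau-1]$. No $x_i$ is requested in this interval, so $p$ is a working page in both stages.
\item Otherwise, $p$ is neither cached nor in flight at time $\tau-1$. Its first request in the new stage, which occurs in the first round, is then a miss.
\end{itemize}

Call a round \emph{good for $p$} if it is contained in $(t_p,\,t_p+Z/2]$. Such a round lies in $J_\tau$, so it has no announcements. The number of rounds that are good for $p$ is at least
\[
\frac{\lfloor Z/2\rfloor-2(\lambda-1)}{\lambda}\ge\frac{Z}{2\lambda}-2\ge\frac{Z}{4\lambda}\ge\frac q4.
\]

Suppose that a round ending at time $e$ is good for exactly $g$ pages of $Y$. At the end of the previous round, these $g$ pages are in flight with arrival times at least $e+Z/2$. We have $g\le h\le a$, and the wide columns go to the latest arrivals. So at least $g$ wide columns hold pages that are already in flight and arrive at time $e+Z/2$ or later. The round therefore costs $\Alg$ at least $gbZ/2$.

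Summing over rounds, the latency in $J_\tau$ is at least $|Y|\cdot(q/4)\cdot bZ/2$. Its expectation is at least $hqbZ/16$. There are $N-1$ disjoint windows $J_\tau$, which proves the lemma.
\end{proof}

\subsection{Lower bounds for superphases}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Let $w=\min\{b-1,\lfloor Z/2\rfloor\}$, so that $\min\{b,Z\}\le2w+1$. We may assume $w\ge8$, since otherwise the claim is trivial.

Divide time into blocks. Each has an \emph{opening} of $2k$ steps followed by a \emph{body} of $kw$ steps. For each block that starts after time $Z$, and each step $t$ of its opening, announce a brand-new \emph{candidate} by requesting it at time $t-Z$. Choose $k$ of the block's $2k$ candidates uniformly at random. Fill the body with one run of $w$ requests for each chosen candidate, except that announcements take precedence at the steps they occupy. At all remaining steps, request brand-new pages.

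Announcements occupy $2k$ residues modulo the block length, so each block contains at most $2k$ of them. Every page is requested at most $w+1\le b$ times in the whole sequence, which is therefore in $\Sph_b$.

The candidates of a block arrive during its opening. An offline schedule fills its cache with the $k$ chosen ones and discards all other arrivals. Apart from the blocks that start by time $Z$, it pays at most $4kZ$ per block.

At the end of an opening, an online policy lacks at least $k$ of the block's candidates, and none of these is in flight. Its cache is independent of the random choice, so in expectation at least $k/2$ of them are chosen. Every request in the run of such a page has latency at least $Z-w\ge Z/2$. After subtracting the steps taken by announcements, the expected latency in the body is at least $(kw/2-2k)Z/2\ge kwZ/8$. The ratio is thus at least $w/32$.
\end{proof}

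The next two proofs use only the pages $[k+1]$. A cache then lacks exactly one page, its \emph{hole}. Only the hole can be in flight, so arrivals are at least $Z$ steps apart.

\begin{proof}[Proof of Lemma~\ref{lem:long}]
Let $\nu=\min\{\lfloor b/(32Z)\rfloor,\lfloor k/2\rfloor-1\}$. If $\nu<1$, then $\min\{b,kZ\}\le32\min\{b,Z\}$ and Lemma~\ref{lem:short} suffices. Otherwise $\nu Z=\Omega(\min\{b,kZ\})$. We repeat a stage with three parts:
\begin{enumerate}
\item Request $1,2,\dots,k+1$.
\item Request page $1$ for $Z$ steps.
\item For $2\nu Z$ steps, request at time $t$ the policy's hole at time $t-1$.
\end{enumerate}
A page is requested at most $1+Z+2\nu Z\le4\nu Z$ times per stage. Neither a phase nor a head can contain a complete stage, so each meets at most two stages. A superphase thus meets at most eight stages. Since $32\nu Z\le b$, the sequence is in $\Sph_b$.

Split the third part into $\nu$ blocks of $2Z$ steps. If the first $Z$ steps of a block contain no miss, then nothing arrives at the next step, and the request at that step is a miss. So there is a miss among the first $Z+1$ steps. It is followed by $Z-1$ delayed hits on the same page, for a total of $Z(Z+1)/2$. The policy therefore pays at least $\nu Z^2/2$ per stage.

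The policy's hole changes only at arrivals, so the third part requests at most $2\nu+1\le k-1$ distinct pages. Choose a page $y\ne1$ that it does not request, and let the offline schedule evict $y$ at every arrival in the stage. This schedule always keeps page $1$. In the first part it misses its old hole, possibly misses $y$, and hits everything else. These fetches are complete by the end of the second part, and the third part consists of hits. The schedule pays at most $2Z$ per stage, so the ratio is at least $\nu Z/4$.
\end{proof}

\subsection{Lower bound for marking policies}

\begin{proof}[Proof of Lemma~\ref{lem:marking}]
If $(k-1)b<2Z$, then $b^2k/Z\le3b$ and Lemma~\ref{lem:short} suffices. So assume that $(k-1)b\ge2Z$.

We build the sequence one phase at a time. A phase starts with a single request for the page omitted from the previous phase, or for page $k+1$ in the first phase. It continues with $k-1$ runs of $b$ requests. Each run is for a page not yet requested in this phase, and we choose the policy's current hole whenever it is eligible. These intervals are exactly the phases of the sequence, which is therefore in $\Ph_b$.

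An offline schedule misses the first request of each phase. That page arrives within the phase, and the schedule then evicts the page that the phase omits. It pays $Z$ per phase.

Under a marking policy, a page that has been requested in a phase stays cached or in flight until the phase ends. Hence only the first request of a run can be a miss. Such a run costs $Z+(Z-1)+\dots+(Z-b+1)\ge bZ/2$.

We claim that any $2Z$ consecutive steps within the runs of a phase contain a miss. Suppose not. Since $b\le Z$, some run starts at a time $t$ among the last $Z$ of these steps. Nothing is in flight at time $t-1$, so the hole has not been requested in this phase. It is therefore requested at time $t$. Nothing arrives at time $t$, so this request is a miss, a contradiction.

Each phase thus costs the policy at least $\lfloor(k-1)b/(2Z)\rfloor\cdot bZ/2\ge(k-1)b^2/8$. As $k\ge2$, the ratio is at least $b^2k/(16Z)$.
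\end{proof}

\section{Matching upper bounds}

Lemma~\ref{lem:marking} works because a marking policy keeps evicting pages whose $b$ requests are still to come. The following policy avoids this by protecting one fixed set of pages for a whole superphase.

\begin{definition}[Freeze policy]
Let $A_1=[k]$. For $j\ge2$, let $A_j$ be the set of $k$ pages requested in the last phase of $E_{j-1}$. At every arrival during $E_j$, the policy $\PFRZ$ evicts the lowest-numbered candidate outside $A_j$.
\end{definition}

Such a page exists because there are $k+1$ candidates. The superphase containing $t$ is determined by $r_1,\dots,r_t$, so the policy is online. It does not need to know $b$.

\begin{tcolorbox}[colback=green!10!white]
\begin{theorem}\label{thm:upper}
For all integers $Z,k,b\ge1$:
\begin{enumerate}
\item[(a)] If $\rseq\in\Ph_b$, then $\cost(\rseq,\PFRZ)\le(27b+14\Phi)\cost(\rseq)$.
\item[(b)] If $\rseq\in\Ph_b$, then $\cost(\rseq,\PLRU)\le(36b+17\Phi+36b^2k/Z)\cost(\rseq)$.
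\item[(c)] If $\rseq\in\Sph_b$, then $\cost(\rseq,\PFRZ)\le9b\cdot\cost(\rseq)$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

When $kZ$ is smaller than these factors, we use $\PLRU$ and its $O(kZ)$ guarantee instead. This matches every deterministic bound of Theorem~\ref{thm:lower}.

\subsection{Proving Theorem~\ref{thm:upper}}

Fix $\rseq$ and an optimal schedule, and put $M=\cost(\rseq)/Z$. The optimal schedule has at most $M$ misses. Let $U_j$ be the set of pages requested in $E_j$, with $U_0=[k]$ and $U_{-1}=\emptyset$. Set $d_0=0$ and
\[
d_j=|U_{j-1}\cup U_j|-k\ge0\qquad(1\le j\le m).
\]
The first two lemmas below bound properties of the sequence in terms of $M$. The other two bound the number of pages on which each policy fails to hit.

\begin{lemma}\label{lem:excess}
$\sum_j d_j\le3M$.
\end{lemma}

\begin{lemma}\label{lem:heads}
Let $\rseq\in\Ph_b$, and let $H_1,\dots,H_m$ be sets of pages with $\sum_j|H_j|\le CM$, where $C\ge0$. The number of requests for pages of $H_j$ in the head of $E_j$, summed over $j$, is at most $(C+5)\Phi M$.
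\end{lemma}

\begin{lemma}\label{lem:freeze}
Let $H_j$ be the set of pages on which $\PFRZ$ has a non-hit during $E_j$. Then $\sum_j|H_j|\le3\sum_jd_j$.
\end{lemma}

\begin{lemma}\label{lem:lru}
In any interval of at most $Z$ steps inside $E_j$, the policy $\PLRU$ has non-hits on at most $2(d_{j-1}+d_j)$ distinct pages.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A non-hit costs at most $Z$ and $\cost(\rseq)=ZM$, so it suffices to count non-hits.

For $\PFRZ$, Lemmas~\ref{lem:excess} and~\ref{lem:freeze} give $\sum_j|H_j|\le9M$. On $\Sph_b$, each page of $H_j$ has at most $b$ requests in $E_j$, which proves (c). On $\Ph_b$, it has at most $3b$ requests in the tail of $E_j$, so the tails contain at most $27bM$ non-hits. The heads contain at most $14\Phi M$ by Lemma~\ref{lem:heads}. This proves (a).

For $\PLRU$, let $H_j$ be the set of pages with a non-hit in the head of $E_j$. Lemmas~\ref{lem:excess} and~\ref{lem:lru} give $\sum_j|H_j|\le12M$, so the heads contain at most $17\Phi M$ non-hits. A phase has length at most $bk$, so it splits into at most $1+bk/Z$ intervals of at most $Z$ steps. Each tail phase of $E_j$ therefore has at most $2b(d_{j-1}+d_j)(1+bk/Z)$ non-hits. Summing over the at most three tail phases of each superphase gives at most $36(b+b^2k/Z)M$. This proves (b).
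\end{proof}

\subsection{Optimal policy lower bounds}

In this subsection, hits, misses, and arrivals refer to the optimal schedule.

\begin{proof}[Proof of Lemma~\ref{lem:excess}]
Each of the $d_1$ pages of $U_1\setminus[k]$ is missed in $E_1$. For $j\ge2$, let $t_0$ be the first step of $E_{j-1}$. At least $d_j$ pages of $U_{j-1}\cup U_j$ are outside $S^{(t_0-1)}$. Each of them is missed between time $t_0-Z$ and the end of $E_j$, and hence in one of $E_{j-2},E_{j-1},E_j$ (with $E_0=\emptyset$). So each miss is counted for at most three values of $j$.
\end{proof}

Lemma~\ref{lem:heads} rests on a converse to the clock construction, which limits how cheaply any schedule can get through many short phases.

\begin{lemma}\label{lem:converse}
For every real $L$ with $0<L\le Z$,
\[
\sum_{P}\min\{|P|,L\}\le5\sqrt{LZ}\,M,
\]
where the sum is over all phases except the last.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:heads}]
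Let $X$ be the number of requests being counted. We bound $X$ in three ways, one for each term of $\Phi$.

First, a phase in a head has length at most $L=\min\{bk,Z\}$. Lemma~\ref{lem:converse} gives $X\le5\sqrt{bkZ}\,M$.

Second, a head has at most $Z/k$ phases, so $X\le\sum_j|H_j|\cdot bZ/k\le C(bZ/k)M$.

Third, let $a=(Z/b)^{1/3}$. If $|H_j|\ge a$, the head of $E_j$ contributes at most $Z\le|H_j|Z/a$. If $|H_j|<a$, each phase $P$ of that head contributes at most $\min\{|P|,L\}$, where now $L=\min\{ab,Z\}$. By Lemma~\ref{lem:converse},
\[
X\le CMZ/a+5\sqrt{abZ}\,M=(C+5)\,b^{1/3}Z^{2/3}M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:converse}]
Put $D=\sqrt{LZ}\ge L$. Let $P^+$ be the phase $P$ together with the next time step. It contains requests for $k+1$ distinct pages, so it contains a non-hit or an arrival.

Call $P$ \emph{expensive} if some request in $P^+$ has latency at least $D$. Each step lies in at most two of the sets $P^+$, so there are at most $2ZM/D$ expensive phases. They contribute at most $2ZML/D=2DM$ to the sum.

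If $P$ is not expensive, then $P^+$ meets $(\alpha-D,\alpha]$ for some arrival time $\alpha$. For a fixed $\alpha$, the phases $P$ such that $P^+$ meets this interval are consecutive. All of them except the first and the last lie inside $(\alpha-D,\alpha)$. Together they contribute at most $D+2L\le3D$. There are at most $M$ arrival times, so the whole sum is at most $5DM$.
\end{proof}

\subsection{Freeze and LRU policy upper bounds}

\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
Since $A_j$ is a $k$-subset of $U_{j-1}$, we have $|U_j\setminus A_j|\le d_j$. In particular, $|H_j\setminus A_j|\le d_j$, and $|A_{j+1}\setminus A_j|\le d_j$ for $j<m$.

To bound $\sum_j|H_j\cap A_j|$, consider a page $p$ and a maximal run of consecutive indices $j$ with $p\in A_j$. The page is never evicted during this run. If the run starts at index $1$, then $p$ is cached throughout. Otherwise, let $i$ be the first index of the run with $p\in H_i$, if there is one. If the run includes $i+2$, then $|E_{i+1}|\ge Z$, so $p$ arrives before $E_{i+2}$ and stays cached for the rest of the run. Hence $p\in H_j$ for at most two indices of the run.

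The number of runs that do not start at index $1$ is $\sum_{j<m}|A_{j+1}\setminus A_j|\le\sum_jd_j$. Thus $\sum_j|H_j\cap A_j|\le2\sum_jd_j$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lru}]
Let $V_j=U_{j-2}\cup U_{j-1}\cup U_j$. We first show that the cache of $\PLRU$ is contained in $V_j$ throughout $E_j$. For $j\le2$ this holds because every cached page is in $[k]$ or has been requested.

For $j\ge3$, call a page \emph{recent} at time $t$ if it has been requested at or after the start of $E_{j-2}$ and before $t$. Each of the at least $k+1$ pages of $U_{j-2}$ is either cached at its request in $E_{j-2}$, or arrives after that request and by the end of $E_{j-1}$. They cannot all remain cached, so $\PLRU$ evicts a recent page before $E_j$ begins. It does so only if all $k+1$ candidates are recent. From then on it discards every arriving page that is not recent. Its cache during $E_j$ thus consists of recent pages, which belong to $V_j$.

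A page in flight at a time in $E_j$ belongs to $U_{j-1}\cup U_j$ and is not cached. So at any such time the number of pages in flight is at most
\[
|V_j|-k\le(k+d_{j-1})+(k+d_j)-|U_{j-1}|-k\le d_{j-1}+d_j.
\]
Finally, a fetch keeps its page in flight for $Z$ consecutive steps. A page with a non-hit in an interval of at most $Z$ steps is therefore in flight at the first or the last step of that interval.
\end{proof}

\section{Discussion}

The two restrictions suggested in~\cite{GSS25} differ in how they measure time. A superphase lasts at least as long as a fetch, so a limit per superphase bounds the damage from one wrong eviction. A limit per phase does not, because a clock can end many phases during a single fetch. The negative result does not depend on where the phase boundaries fall: by Lemma~\ref{lem:valid}, the clock sequences respect the limit in \emph{every} interval with at most $k$ distinct pages.

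For large delays, the lower bound says that online policies cannot beat the trivial guarantee. If $Z\ge bk$ and $\rseq\in\Ph_b$, then Lemma~\ref{lem:converse} with $L=bk$ gives $ZT\le5\sqrt{bkZ}\cost(\rseq)+bkZ$. So every policy is $5\sqrt{bkZ}$-competitive, including one that never changes its cache. For $Z\ge bk^3$, Theorem~\ref{thm:lower}(c) shows that no randomized policy improves on this by more than a constant factor.

Our randomized bounds are tight on $\Ph_b$ when $Z\ge bk^3$ or $b=O(1)$, and on $\Sph_b$ when $b\le Z$. We have not determined the randomized ratio for all parameters. The term $b^{1/3}Z^{2/3}$ comes from an adversary that aims its wide columns at the policy's pending fetches. How much of this term survives against an oblivious adversary? It would also be interesting to know how these thresholds change when pages have different weights or delays.

\end{document}
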